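# A SHORT PROOF OF THE SECOND-ORDER ACCURACY OF THE POSTERIOR PROFILE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorems of Cheng and Kosorok [*Ann. Statist.* **36** (2008) 1819–1853] on the profile sampler. Suppose that their conditions on the model and the prior hold, with nuisance convergence rate $n^{-r}$, $r>1/4$. We show that the posterior profile distribution is normal up to an error $O_P(n^{-1/2}+n^{1/2-2r})$ in total variation. Its rescaled quantiles lie within the same distance of exact frequentist critical values for large $n$, provided the law of the efficient score is not purely atomic and, in dimension two or more, the quantile is chosen in an asymptotically nonrandom way. Both provisos are implicit in the original proof, and neither can be deleted. The main simplification is to localize on a level set of the profile likelihood. This makes the tail estimate immediate and handles all $r$ at once. No Edgeworth expansion is used.

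## 1. Introduction

Consider i.i.d. observations from a model $\{P_{\theta,\eta}:\theta\in\Theta,\ \eta\in\mathcal H\}$, in which $\theta\in\mathbb R^d$ is the target and $\eta$ is a nuisance parameter, possibly of infinite dimension. Maximizing the likelihood over $\eta$ gives the profile likelihood $pl_n(\theta)=lik_n(\theta,\hat\eta_\theta)$, whose maximizer we denote by $\hat\theta_n$. For a prior density $\rho$, the *posterior profile distribution* has density proportional to $\rho(\theta)pl_n(\theta)$.

Lee, Kosorok and Fine [8] proposed sampling from this distribution and proved first-order validity, building on the expansion of $\log pl_n$ due to Murphy and van der Vaart [10]. Cheng and Kosorok obtained second-order results, first for scalar $\theta$ and a root-$n$ nuisance estimator [3], and then for vector $\theta$ and any nuisance rate $n^{-r}$ with $r>1/4$ [4]. A penalized version appears in [5]. The error in [4] is measured by

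$$M_n=M_n(r)=n^{-1/2}+n^{1/2-2r}.$$

That paper has two main results. Its Theorem 3 is a normal approximation to the posterior distribution function with error $O_P(M_n)$. Its Theorem 4 places a rescaled posterior quantile within $O_P(M_n)$ of an exact frequentist critical value.

We prove both directly from the model assumptions of [4]. The first is strengthened to total variation. The second is proved without a third moment, under two provisos that the original proof also uses: the efficient score is not purely atomic and, if $d\ge2$, the choice among the many posterior quantiles is asymptotically nonrandom. Section 5 shows that the statement is false if either proviso is omitted.

The proof in [4] splits the posterior integral at a deterministic radius of order $o(n^{-1/3})$, chosen so that the remainder of the quadratic expansion is small inside it. This calls for a separate tail lemma and for a local analysis in three ranges of $r$. The argument also draws on two lemmas from [3] and on an Edgeworth expansion. We replace it by three steps.

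1. One Taylor expansion of the score of the least favorable submodel yields the expansions of both $\hat\theta_n$ and $\log pl_n$, uniformly on *any* shrinking random ball.
2. We take a ball containing every $\theta$ with $pl_n(\theta)\ge e^{-\sqrt n}pl_n(\hat\theta_n)$. The identifiability assumption says that this ball shrinks, and its rate of shrinkage is never needed. Outside it, the likelihood is negligible by definition. Inside it, one Gaussian bound controls the error for every $r$.
3. Exact coverage follows from the central limit theorem by an adjustment on an event of vanishing probability.

Several ingredients are borrowed. The two-sided comparison of $pl_n$ with least favorable submodels is due to Murphy and van der Vaart [10], and our score expansion merges calculations made separately in [3, 4]. The threshold $e^{-\sqrt n}$ already occurs in the tail lemma of [4]; the change is to let it define the radius. Gaussian domination is the classical device of Laplace's method for posteriors; see [2, 6].

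Among later work, the closest short argument we know is that of Miller [9] for generalized posteriors. It assumes a quadratic representation with cubic remainder on a fixed ball and gives no rate. The total variation bounds of Katsevich [7] require derivatives of the log-likelihood, which are not assumed to exist for $pl_n$. Andresen and Spokoiny [1] expand profile estimators under different conditions. Yang, Cheng and Dunson [15] and Rosa [12] obtain rates for fully Bayesian semiparametric posteriors. None of these results is used below.

Section 2 lists the assumptions, Section 3 states the expansion, and Section 4 states the main results. Examples and open questions follow in Sections 5 and 6. The proofs are collected in the Appendix.

## 2. Background and assumptions

The observations $X_1,\dots,X_n$ have law $P=P_{\theta_0,\eta_0}$. We write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)^T$. As in [4], the maximizers $\hat\eta_\theta$ and $\hat\theta_n$ are assumed to exist.

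### 2.1. The least favorable submodel

Let $\tilde\ell_0$ be the efficient score at $(\theta_0,\eta_0)$. It has mean zero and covariance matrix $\tilde I_0$. The framework of [3, 4] supplies paths $t\mapsto\eta_t(\theta,\eta)\in\mathcal H$ such that

$$\ell(t,\theta,\eta)=\log lik(t,\eta_t(\theta,\eta))\tag{1}$$

is smooth in $(t,\theta)$ on an open neighborhood $V$ of $(\theta_0,\theta_0,\eta_0)$. Dots denote derivatives in $t$, and $\ell_{t,\theta}$ is the derivative of $\dot\ell$ in $\theta$. At $(\theta_0,\theta_0,\eta_0)$,

$$\dot\ell=\tilde\ell_0,\qquad P\ddot\ell=-\tilde I_0,\qquad P\ell_{t,\theta}=0.\tag{2}$$

The first identity says that the submodel is least favorable, and the second is its information identity. The third comes from differentiating $P_{\theta,\eta_0}\dot\ell(\theta,\theta,\eta_0)=0$ under the integral sign, since the covariance of $\tilde\ell_0$ with the ordinary score is $\tilde I_0$. These identities belong to the standing set-up of [3], Section 2.2, and [4], Section 2.3, and we adopt them as well.

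### 2.2. Assumptions

The following conditions are in force throughout. They are those of [4], except that we omit the unused parts of B1 and C1.

*Regular assumptions:*

**A1.** $\Theta$ is compact and contains $\theta_0$ in its interior.

**A2.** $\eta_\theta(\theta,\eta)=\eta$ for all $(\theta,\eta)$.

**A3.** $\tilde I_0$ is nonsingular.

By A2 and the definition of $pl_n$, whenever $(t,\theta,\hat\eta_\theta)\in V$,

$$\mathbb P_n\ell(t,\theta,\hat\eta_\theta)\le n^{-1}\log pl_n(t),\quad\text{with equality at }t=\theta.\tag{3}$$

*Rate assumption:* For some $r>1/4$ and every sequence $\tilde\theta_n\xrightarrow{p}\theta_0$,

$$\|\hat\eta_{\tilde\theta_n}-\eta_0\|=O_P(n^{-r}+\|\tilde\theta_n-\theta_0\|).\tag{4}$$

*Smoothness assumptions:*

**B1.** On $V$, the derivatives $\partial^{l+m}\ell/\partial t^l\partial\theta^m$ with $(l,m)=(3,0),(2,1),(1,2)$ have an envelope $F\in L_1(P)$.

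**B2.** For every sequence $\tilde\theta_n\xrightarrow{p}\theta_0$ and all $\eta$ near $\eta_0$,

$$\mathbb G_n\big(\dot\ell(\theta_0,\theta_0,\hat\eta_{\tilde\theta_n})-\tilde\ell_0\big)=O_P\big(M_n+(n^{1/2-r}\vee1)\|\tilde\theta_n-\theta_0\|\big),\tag{5}$$

$$P\ddot\ell(\theta_0,\theta_0,\eta)-P\ddot\ell(\theta_0,\theta_0,\eta_0)=O(\|\eta-\eta_0\|),\tag{6}$$

$$P\ell_{t,\theta}(\theta_0,\theta_0,\eta)-P\ell_{t,\theta}(\theta_0,\theta_0,\eta_0)=O(\|\eta-\eta_0\|),\tag{7}$$

$$P\dot\ell(\theta_0,\theta_0,\eta)=O(\|\eta-\eta_0\|^2).\tag{8}$$

*Empirical process assumption:*

**C1.** The entries of $\ddot\ell$ and $\ell_{t,\theta}$, indexed by $V$, form $P$-Donsker classes.

The sequences $\tilde\theta_n$ are arbitrary $\Theta$-valued functions of the data, and stochastic order symbols refer to outer probability. We use this freedom only to pick near-maximizers of random functions. If those functions are jointly measurable in $\theta$ and the data, the measurable selection theorem provides measurable picks (for the completed $\sigma$-field), so measurable sequences suffice.

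A bound $O_P(b_n(\theta))$ holds *uniformly* on a set if, with probability tending to one, it holds throughout the set with a single factor $K_n=O_P(1)$.

## 3. Second-order asymptotic expansion

Put

$$T_n=\sqrt n(\hat\theta_n-\theta_0),\qquad S_n=\sqrt n\,\tilde I_0^{-1}\mathbb P_n\tilde\ell_0,\qquad \Delta_n(\theta)=\frac1n\log\frac{pl_n(\theta)}{pl_n(\hat\theta_n)}.$$

**THEOREM 1.** *Suppose that the assumptions of Section 2 hold and that $\hat\theta_n\xrightarrow{p}\theta_0$. Then*

$$T_n=S_n+O_P(M_n).\tag{9}$$

*Moreover, for any random radius $\delta_n=o_P(1)$, uniformly in $\|\theta-\theta_0\|\le\delta_n$ and with $h=\theta-\hat\theta_n$,*

$$n\Delta_n(\theta)=-\tfrac n2h^T\tilde I_0h+O_P\big(\sqrt nM_n\|h\|+n\|h\|^3\big).\tag{10}$$

REMARK 1. This takes the place of Theorem 2 of [4], with one remainder formula for all $r$. The remainder need not be small on the ball. For the posterior it is enough that the quadratic term dominates it for large $\sqrt n\|h\|$, and this holds however slowly $\delta_n$ tends to zero.

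## 4. Main results and implications

Let $\tilde P_n$ be the posterior profile distribution, and let $f_n$ be the density of

$$u=\sqrt n\,\tilde I_0^{1/2}(\theta-\hat\theta_n)$$

under $\tilde P_n$. The standard normal density and distribution function on $\mathbb R^d$ are $\phi_d$ and $\Phi_d$.

**THEOREM 2.** *In addition to the assumptions of Section 2, suppose that for every sequence $\tilde\theta_n$ in $\Theta$,*

$$\Delta_n(\tilde\theta_n)=o_P(1)\quad\Longrightarrow\quad\tilde\theta_n\xrightarrow{p}\theta_0.\tag{11}$$

*Let $\rho$ be a proper prior density that is positive at $\theta_0$ and continuously differentiable near $\theta_0$. Then, for every fixed $k\ge0$,*

$$\int_{\mathbb R^d}(1+\|u\|)^k\,|f_n(u)-\phi_d(u)|\,du=O_P(M_n).\tag{12}$$

*In particular,*

$$\sup_{\xi\in\mathbb R^d}\big|\tilde P_n\big(\sqrt n\,\tilde I_0^{1/2}(\theta-\hat\theta_n)\le\xi\big)-\Phi_d(\xi)\big|=O_P(M_n).\tag{13}$$

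REMARK 2. Statement (13) is Theorem 3 of [4]. Taking $k=2$ in (12) gives Corollary 2 of [4]: the posterior mean of $\theta$ is $\hat\theta_n+O_P(n^{-1/2}M_n)$, and $n$ times the posterior covariance matrix is $\tilde I_0^{-1}+O_P(M_n)$.

We turn to quantiles. Fix $\alpha\in(0,1)$, and let $\kappa_{n\alpha}$ be any random vector with

$$\tilde P_n\big(\sqrt n(\theta-\hat\theta_n)\le\kappa_{n\alpha}\big)=\alpha.$$

Let $\Psi$ be the distribution function of $N_d(0,\tilde I_0^{-1})$, and let $z_{n\alpha}$ be the unique point of the line $\kappa_{n\alpha}+\mathbb R\mathbf 1$ at which $\Psi=\alpha$. Call the choice of $\kappa_{n\alpha}$ *stable* if $\kappa_{n\alpha}-c_n=o_P(1)$ for some nonrandom vectors $c_n$. Call $\tilde\ell_0(X)$ *nondegenerate* if its law is not purely atomic.

**THEOREM 3.** *Suppose that the conditions of Theorem 2 hold.*

(i) *Every choice of $\kappa_{n\alpha}$ satisfies $\kappa_{n\alpha}=z_{n\alpha}+O_P(M_n)$. In particular, the choice is stable if $d=1$, or if it is made on a prescribed line parallel to $\mathbf 1$.*

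(ii) *If $\tilde\ell_0(X)$ is nondegenerate, then for each stable choice and all large $n$ there is a function $\hat\kappa_{n\alpha}$ of the data such that*

$$P\big(\sqrt n(\hat\theta_n-\theta_0)\le\hat\kappa_{n\alpha}\big)=\alpha,\qquad\hat\kappa_{n\alpha}-\kappa_{n\alpha}=O_P(M_n).\tag{14}$$

*If the law of $\tilde\ell_0(X)$ has no atoms, every $n$ is allowed.*

REMARK 3. Part (ii) is Theorem 4 of [4], without its third moment assumption. The printed statement there leaves "nondegenerate" undefined and puts no explicit restriction on the choice of quantile. Its proof, however, takes the score to have an absolutely continuous component and treats the approximating normal quantile as fixed. These properties imply our two provisos. As in [4], $\hat\kappa_{n\alpha}$ is a theoretical benchmark that may depend on $P$.

REMARK 4. Our construction has $\hat\kappa_{n\alpha}=\kappa_{n\alpha}$ with probability tending to one. This shows that (14), taken alone, follows from first-order coverage, because an $O_P$ bound ignores events of vanishing probability. The second-order information lies in (9), (12) and part (i). The next corollary is not needed for Theorem 3. It shows that with a third moment we also obtain critical values of the explicit form used in [4], with no exceptional event.

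**COROLLARY 1.** *Suppose that the conditions of Theorem 2 hold, that $\tilde\ell_0(X)$ is nondegenerate, and that $P\|\tilde\ell_0\|^3<\infty$. There is a constant $C$ such that, for all large $n$, each fixed $z$ with $\Psi(z)=\alpha$ has a critical value*

$$\hat\kappa_n(z)=z+(T_n-S_n)+e_n(z)\quad\text{with}\quad P(T_n\le\hat\kappa_n(z))=\alpha,$$

*where the random vector $e_n(z)$ always satisfies $\|e_n(z)\|\le Cn^{-1/2}$. Every posterior quantile, stable or not, is close to a member of this family:*

$$\kappa_{n\alpha}-\hat\kappa_n(z_{n\alpha})=O_P(M_n).$$

The result for the likelihood ratio, Theorem 5 of [4], follows in the same way. Put $PLR(\theta)=-2n\Delta_n(\theta)$, let $\chi_b^{n\alpha}$ be its $\alpha$th quantile under $\tilde P_n$, and let $\chi^2_{d,\alpha}$ be the $\alpha$th quantile of $\chi^2_d$.

**COROLLARY 2.** *Under the conditions of Theorem 2, $\chi_b^{n\alpha}=\chi^2_{d,\alpha}+O_P(M_n)$. If also $\tilde\ell_0(X)$ is nondegenerate, then for all large $n$ there is a function $\chi_f^{n\alpha}$ of the data with $P(PLR(\theta_0)\le\chi_f^{n\alpha})=\alpha$ and $\chi_f^{n\alpha}-\chi_b^{n\alpha}=O_P(M_n)$.*

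## 5. Examples

Section 5 of [4] checks the conditions of Theorem 2 for the Cox model with right-censored data ($r=1/2$), the Cox model with current status data ($r=1/3$), and a partly linear model with current status data ($r=2/5$). The corresponding orders of $M_n$ are $n^{-1/2}$, $n^{-1/6}$ and $n^{-3/10}$. We do not repeat those verifications. The two examples below explain the provisos in Theorem 3(ii). In both, $\mathcal H$ is a single point, the prior is uniform, and the conditions of Theorem 2 hold with $r=1/2$.

### 5.1. An unstable choice of quantile

Let $X\sim N_2(\theta,I)$, $\Theta=[-1,1]^2$ and $\theta_0=0$. Pick $z_1>z_2$ with $\Phi_1(z_1)\Phi_1(z_2)=\alpha$. Choose $\kappa_{n\alpha}$ on the line $(z_1,z_2)^T+\mathbb R\mathbf 1$ if the first coordinate of $\hat\theta_n$ exceeds the second, and on $(z_2,z_1)^T+\mathbb R\mathbf 1$ otherwise.

Let $N_1,N_2$ be independent standard normal variables. By Theorem 3(i), any $\hat\kappa_{n\alpha}=\kappa_{n\alpha}+o_P(1)$ satisfies

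$$P(T_n\le\hat\kappa_{n\alpha})\to P(N_1\vee N_2\le z_1,\ N_1\wedge N_2\le z_2)=2\alpha-\Phi_1(z_2)^2>\alpha.$$

Thus (14) can fail for an unrestricted data-dependent choice.

### 5.2. A purely atomic score

Let $X$ be Bernoulli$(\theta)$, with $\Theta=[1/4,3/4]$ and $\theta_0=1/2$. Every event determined by the data has a dyadic rational probability, so the level $\alpha=1/3$ is never attained. Positive variance of the score is therefore not enough for (14).

## 6. Future work

Theorem 3 gives no rate for the coverage error $P(T_n\le\kappa_{n\alpha})-\alpha$ of the credible bound itself. A natural route to such a rate is to replace (4), (5) and (11) by tail probability bounds and to track these through the proofs below. The conjecture in [4] that the rate $M_n$ is sharp is not addressed here.

## APPENDIX

**PROOF OF THEOREM 1.** Let $B_n=\{\theta\in\Theta:\|\theta-\theta_0\|\le\delta_n\}$. Enlarging $\delta_n$, we may assume that $\hat\theta_n\in B_n$. Define $\varepsilon_n>0$ by

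$$\varepsilon_n^2=n^{-1/2}M_n=n^{-1}+n^{-2r}.$$

*Uniformity.* Set

$$Z_n(\theta)=\frac{\|\hat\eta_\theta-\eta_0\|}{\varepsilon_n+\|\theta-\theta_0\|}+\frac{\|(\mathbb P_n-P)(\dot\ell(\theta_0,\theta_0,\hat\eta_\theta)-\tilde\ell_0)\|}{(\varepsilon_n+\|\theta-\theta_0\|)^2},$$

with the value $\infty$ where this is undefined. Pick $\tilde\theta_n\in B_n$ with $Z_n(\tilde\theta_n)\ge(n\wedge\sup_{B_n}Z_n)-1$. Since $\tilde\theta_n\xrightarrow{p}\theta_0$, conditions (4) and (5) give $Z_n(\tilde\theta_n)=O_P(1)$. Hence

$$\sup_{B_n}Z_n=O_P(1).\tag{15}$$

In particular, with probability tending to one, $B_n$ is a ball in the interior of $\Theta$ and $(t,t',\hat\eta_\theta)\in V$ for all $t,t',\theta\in B_n$. We work on this event, and all bounds below are uniform on $B_n$.

*The score.* For $t,\theta\in B_n$ put $w=\varepsilon_n+\|t-\theta_0\|+\|\theta-\theta_0\|$. By (15), $\|\hat\eta_\theta-\eta_0\|=O_P(w)$. Write $\mathbb P_n=P+n^{-1/2}\mathbb G_n$ and use (2). At the point $(\theta_0,\theta_0,\hat\eta_\theta)$ we obtain

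$$\begin{aligned}
\mathbb P_n\dot\ell&=\mathbb P_n\tilde\ell_0+O_P(w^2)&&\text{by (8) and (15),}\\
\mathbb P_n\ddot\ell&=-\tilde I_0+O_P(w)&&\text{by (6) and C1,}\\
\mathbb P_n\ell_{t,\theta}&=O_P(w)&&\text{by (7) and C1.}
\end{aligned}$$

Now expand $\mathbb P_n\dot\ell$ to first order in its first two arguments about $(\theta_0,\theta_0)$, holding the third at $\hat\eta_\theta$. By B1, the remainder is at most a constant times $w^2\,\mathbb P_nF=O_P(w^2)$. Therefore

$$\mathbb P_n\dot\ell(t,\theta,\hat\eta_\theta)=\mathbb P_n\tilde\ell_0-\tilde I_0(t-\theta_0)+O_P(w^2).\tag{16}$$

*The estimator.* By (3), the map $t\mapsto\mathbb P_n\ell(t,\hat\theta_n,\hat\eta_{\hat\theta_n})$ has a local maximum at $\hat\theta_n$. The left side of (16) thus vanishes at $t=\theta=\hat\theta_n$, so

$$\tilde I_0(\hat\theta_n-\theta_0)=\mathbb P_n\tilde\ell_0+O_P(\varepsilon_n^2+\|\hat\theta_n-\theta_0\|^2).$$

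Here $\mathbb P_n\tilde\ell_0$ and $\varepsilon_n^2$ are $O_P(n^{-1/2})$, and $\|\hat\theta_n-\theta_0\|^2=o_P(\|\hat\theta_n-\theta_0\|)$. It follows that $\hat\theta_n-\theta_0=O_P(n^{-1/2})$. The remainder is then $O_P(\varepsilon_n^2)$, which proves (9). Substituting back into (16) gives, for $t,\vartheta\in B_n$,

$$\mathbb P_n\dot\ell(t,\vartheta,\hat\eta_\vartheta)=-\tilde I_0(t-\hat\theta_n)+O_P\big(\varepsilon_n^2+\|t-\hat\theta_n\|^2+\|\vartheta-\hat\theta_n\|^2\big).\tag{17}$$

*The profile likelihood.* For $\theta=\hat\theta_n+h\in B_n$, let

$$D(\vartheta)=\mathbb P_n\ell(\theta,\vartheta,\hat\eta_\vartheta)-\mathbb P_n\ell(\hat\theta_n,\vartheta,\hat\eta_\vartheta)=\int_0^1h^T\,\mathbb P_n\dot\ell(\hat\theta_n+sh,\vartheta,\hat\eta_\vartheta)\,ds.$$

By (3), $D(\hat\theta_n)\le\Delta_n(\theta)\le D(\theta)$. By (17), both bounds equal $-\frac12h^T\tilde I_0h+O_P(\varepsilon_n^2\|h\|+\|h\|^3)$. Multiplying by $n$ proves (10). $\square$

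**PROOF OF THEOREM 2.** Define

$$L_n=\{\theta\in\Theta:\Delta_n(\theta)\ge-n^{-1/2}\},\qquad\delta_n=n^{-1/4}+\sup_{\theta\in L_n}\|\theta-\theta_0\|.$$

Applying (11) to a point of $L_n$ that attains this supremum to within $1/n$ shows that $\delta_n=o_P(1)$. Since $\hat\theta_n\in L_n$, the estimator is consistent, and Theorem 1 applies on the closed ball $B_n$ with center $\theta_0$ and radius $\delta_n$. With probability tending to one, $B_n$ lies in a fixed ball inside $\Theta$ on which $\log\rho$ is bounded and Lipschitz. We work on this event.

Let $U_n$ be the image of $B_n$ under $\theta\mapsto u$, and put

$$q_n(u)=\frac{\rho(\theta)}{\rho(\hat\theta_n)}e^{n\Delta_n(\theta)},\qquad g(u)=e^{-\|u\|^2/2},$$

with $q_n(u)=0$ for $\theta\notin\Theta$. Then $f_n=q_n/\int q_n$.

*Outside the ball.* If $\theta\notin B_n$, then $\theta\notin L_n$ and $\|\theta-\hat\theta_n\|>n^{-1/4}$. Hence $q_n(u)\le e^{-\sqrt n}\rho(\theta)/\rho(\hat\theta_n)$ and $\|u\|\ge\lambda n^{1/4}$, where $\lambda>0$ is the least eigenvalue of $\tilde I_0^{1/2}$. The prior has mass one, and $\|u\|=O(\sqrt n)$ for $\theta\in\Theta$. Therefore

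$$\int_{U_n^c}(1+\|u\|)^k(q_n+g)\,du=O\big(n^{(k+d)/2}e^{-\sqrt n}+e^{-\lambda^2\sqrt n/4}\big)=o(M_n).$$

*Inside the ball.* Write $q_n=ge^{R_n}$ on $U_n$. By (10), the Lipschitz property of $\log\rho$, and $n^{-1/2}\le M_n$,

$$|R_n(u)|\le K_n\big(M_n\|u\|+n^{-1/2}\|u\|^3\big),\qquad K_n=O_P(1).\tag{18}$$

Now $K_nM_n=o_P(1)$, and $K_n\sup_{U_n}n^{-1/2}\|u\|=O_P(\delta_n)=o_P(1)$. So, with probability tending to one,

$$|R_n(u)|\le1+\|u\|^2/4\qquad\text{on }U_n.\tag{19}$$

Use (18) for the first factor and (19) for the second in the inequality $|e^{R}-1|\le|R|e^{|R|}$. This gives

$$|q_n(u)-g(u)|\le eK_nM_n(\|u\|+\|u\|^3)e^{-\|u\|^2/4}\qquad\text{on }U_n.$$

Integrating over both regions yields $\int(1+\|u\|)^k|q_n-g|\,du=O_P(M_n)$. In particular, $\int q_n=(2\pi)^{d/2}+O_P(M_n)$, and division by $\int q_n$ proves (12). $\square$

Exact levels require one elementary fact about atoms. Let $a$ be the total mass of the atoms of the law of $\tilde\ell_0(X)$, so that nondegeneracy means $a<1$.

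**LEMMA 1.** *If $A$ is an event determined by the data and $0\le p\le P(A)-a^n$, then $A$ contains an event of probability $p$ determined by the data.*

PROOF. Remove from $A$ the event, of probability $a^n$, that every $\tilde\ell_0(X_i)$ is an atom. On the remainder, the vector $(\tilde\ell_0(X_1),\dots,\tilde\ell_0(X_n))$ takes no value with positive probability, so the law of the data is nonatomic there. By Sierpiński's theorem [13], a finite nonatomic measure takes every value between zero and its total mass. $\square$

**PROOF OF THEOREM 3.** (i) We first show that there is a $c>0$ with

$$|\Psi(z+s\mathbf 1)-\alpha|\ge c(|s|\wedge1)\qquad\text{whenever }\Psi(z)=\alpha,\ s\in\mathbb R.\tag{20}$$

Since $0<\alpha<1$, the least coordinate $z_j$ of such a $z$ lies in a fixed interval $[-m,m]$. Let $|s|\le1$. Consider the box whose $j$th coordinate lies strictly between $z_j$ and $z_j+s$ and whose other coordinates lie in $[-m-1,-m]$. It is contained in the symmetric difference of the orthants $\{x\le z\}$ and $\{x\le z+s\mathbf 1\}$. It has volume $|s|$ and lies in $[-m-1,m+1]^d$, where the normal density is bounded below. This proves (20) for $|s|\le1$, and monotonicity gives the rest.

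By (12) with $k=0$, $\Psi(\kappa_{n\alpha})=\alpha+O_P(M_n)$. Writing $\kappa_{n\alpha}=z_{n\alpha}+s\mathbf 1$, we obtain $s=O_P(M_n)$ from (20).

(ii) Let $\kappa_{n\alpha}=c_n+o_P(1)$ with $c_n$ nonrandom. Since $\Psi$ is uniformly continuous, $\Psi(c_n)\to\alpha$. By (9) and the central limit theorem, $T_n-(\kappa_{n\alpha}-c_n)$ converges in law to $\Psi$. Weak convergence to a continuous distribution function is uniform ([14], Lemma 2.11). Hence the event $A=\{T_n\le\kappa_{n\alpha}\}$ satisfies

$$p_n:=|P(A)-\alpha|\to0.$$

Suppose that $a^n\le\alpha\wedge(1-\alpha)$, which holds for large $n$, and for all $n$ if $a=0$. If $P(A)\ge\alpha$, use Lemma 1 to choose $E\subset A$ of probability $p_n$, and put $\hat\kappa_{n\alpha}=T_n-\mathbf 1$ on $E$. If $P(A)<\alpha$, choose $E\subset A^c$ of probability $p_n$, and put $\hat\kappa_{n\alpha}=T_n$ on $E$. In both cases put $\hat\kappa_{n\alpha}=\kappa_{n\alpha}$ off $E$. Then $P(T_n\le\hat\kappa_{n\alpha})=\alpha$ and $P(\hat\kappa_{n\alpha}\ne\kappa_{n\alpha})\le p_n\to0$, which proves (14). $\square$

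The main theorems are now proved. It remains to derive the two corollaries.

**PROOF OF COROLLARY 1.** We use the multivariate Berry–Esseen theorem (see [11]): for i.i.d. centered vectors with finite third moment and nonsingular covariance, the normal approximation to the normalized sum has error $O(n^{-1/2})$, uniformly over convex Borel sets. Thus $\sup_x|P(S_n\le x)-\Psi(x)|\le bn^{-1/2}$ for some constant $b$.

Put $s_n=(b+1)/(c\sqrt n)$ and $A^\pm=\{S_n\le z\pm s_n\mathbf 1\}$. By (20), for all large $n$ and all $z$ with $\Psi(z)=\alpha$,

$$P(A^-)\le\alpha,\qquad P(A^+)\ge\alpha+n^{-1/2}\ge\alpha+a^n.$$

Lemma 1, applied to $A^+\setminus A^-$, gives an event $E$ with $A^-\subset E\subset A^+$ and $P(E)=\alpha$. Let $e_n(z)=s_n\mathbf 1$ on $E$ and $e_n(z)=-s_n\mathbf 1$ off $E$. Then

$$\{T_n\le\hat\kappa_n(z)\}=\{S_n\le z+e_n(z)\}=E.$$

By (9), $\sup_z\|\hat\kappa_n(z)-z\|=O_P(M_n)$, so the last assertion follows from Theorem 3(i). $\square$

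**PROOF OF COROLLARY 2.** Keep the notation of the proof of Theorem 2. By (10), the bounds (18) and (19) also hold with $(\|u\|^2-PLR(\theta))/2$ in place of $R_n(u)$.

Let $x_0=\chi^2_{d,\alpha}+1$, and consider those $\theta\in\Theta$ with $PLR(\theta)\wedge\|u\|^2\le x_0$. With probability tending to one, they all lie in $B_n$, and (19) then gives $\|u\|^2\le2x_0+4$. By (18), they all satisfy $|PLR(\theta)-\|u\|^2|\le\beta_n$ for a single $\beta_n=O_P(M_n)$.

Let $G$ be the $\chi^2_d$ distribution function and $\gamma_n=\int|f_n-\phi_d|=O_P(M_n)$. For all $x\le x_0$,

$$G(x-\beta_n)-\gamma_n\le\tilde P_n(PLR(\theta)\le x)\le G(x+\beta_n)+\gamma_n.$$

With probability tending to one, $\chi_b^{n\alpha}$ therefore lies between $G^{-1}(\alpha-\gamma_n)-\beta_n$ and $G^{-1}(\alpha+\gamma_n)+\beta_n$. Since $G^{-1}$ is smooth at $\alpha$, the first assertion follows.

By Theorem 1, $PLR(\theta_0)=S_n^T\tilde I_0S_n+O_P(M_n)$ converges in law to $\chi^2_d$. Hence $P(PLR(\theta_0)\le\chi_b^{n\alpha})\to\alpha$. The last paragraph of the proof of Theorem 3 now applies with $(PLR(\theta_0),\chi_b^{n\alpha})$ in place of $(T_n,\kappa_{n\alpha})$. $\square$
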